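\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{define}{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cay}{\operatorname{Cay}}
\newcommand{\rcut}{\rho_{\mathrm{cut}}}

\begin{document}

\title{\LARGE \bf $r$-Robustness of All Circulant Digraphs within a Factor $\log_2 n$, and of All Vertex-Transitive Digraphs within a Factor $n^{o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of misbehaving agents that consensus algorithms such as W-MSR can tolerate is governed by the $r$- and $(r,s)$-robustness of the network. These properties are hard to compute, and they have been determined mainly for special families, such as circulant digraphs with consecutive offsets. In this paper we estimate the robustness of every circulant digraph. Let the digraph have $n$ nodes, and let $\beta$ be the minimum, over the primes $p$ dividing $n$, of the number of offsets not divisible by $p$. We prove that the largest $r$ for which the digraph is $r$-robust lies between $\beta/\log_2 n$ and $\beta$. If the digraph is connected and its offsets have length at most $L$, then $\log_2 n$ can be replaced by $4\log_2(28L/\beta)$, for every $n$. The first estimate extends to all abelian Cayley digraphs, with subgroups in place of primes. For all vertex-transitive digraphs we prove that blocks of imprimitivity determine the robustness within a factor $2^{O(\sqrt{\log n})}$, and that a factor of order $\log n$ is unavoidable there. The lower bounds are informative when $\beta$ exceeds these factors.
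\end{abstract}

\section{Introduction}
\label{intro}

How a group of agents can agree when some of its members cannot be trusted has been studied since \cite{Pease}. Algorithms of the \emph{Mean-Subsequence-Reduced} (MSR) family \cite{Kieckhafer} address this problem with local information only: each agent discards the most extreme values it receives and averages the rest. For the weighted version, W-MSR, the networks on which this succeeds are described by \emph{$r$-robustness} and \emph{$(r,s)$-robustness} \cite{LeBlanc13}.

A designer who uses such an algorithm must therefore know the robustness of the network. Deciding $r$-robustness is coNP-complete \cite{Zhang15}, and exact methods such as integer programming \cite{UPmilp} do not have polynomial running time guarantees. Connectivity is no substitute, since highly connected graphs can be only $1$-robust \cite{Zhang15}. The robustness of an undirected graph is at least half of its algebraic connectivity \cite{Shahrivar}, but for a ring with a fixed link pattern this bound tends to zero as the ring grows.

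Much of the literature has instead looked for families whose robustness is known in advance, including random graphs \cite{Zhang15,Shahrivar} and graphs built by incremental rules \cite{LeBlanc13,Guerrero}. Usevitch and Panagou \cite{UP17} showed that the circulant digraph $C_n(1,\ldots,k)$ is $\lceil k/2\rceil$-robust for all $n>k$, and proposed finding further classes with predetermined robustness. Their graphs were later used for leader-follower consensus \cite{UPlf}. The argument of \cite{UP17} relies on consecutive nodes sharing almost all of their in-neighbors. With general offsets, two nodes may share at most one.

For connectivity, symmetric networks are well understood. The theory of atoms \cite{Mader,Watkins,Hamidoune} traces low connectivity in a vertex-transitive graph to a subgroup or a block of imprimitivity; see \cite{Boesch} for circulants. The closest result we know for a notion like robustness is due to Christofides, Hladk\'y and M\'ath\'e \cite{CHM}. They split any large undirected vertex-transitive graph of degree linear in $n$ into boundedly many isomorphic parts, each of which stays connected when a small linear number of edges is deleted at every node. Their result concerns dense graphs and cuts, whereas robustness concerns arbitrary pairs of disjoint sets.

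We show that a principle of the same kind holds for robustness, in directed networks and far below linear degree. Suppose that a symmetric network is divided into clusters that its symmetries permute, and that each agent has $\beta$ in-neighbors outside its cluster. Then the network is at most $\beta$-robust. We prove that this is the only obstruction, up to the following factors:
\begin{itemize}
\item $\log_2 n$, for every circulant or abelian Cayley digraph (Theorem \ref{thm:abelian});
\item a factor that does not grow with $n$, for connected rings and tori with links of bounded range (Theorem \ref{thm:range});
\item $2^{O(\sqrt{\log (2n/k)})}$, for every vertex-transitive digraph of in-degree $k$ (Theorem \ref{thm:vt}).
\end{itemize}
For example, \emph{any} set of more than $2F\log_2 n$ offsets coprime to $n$ gives a network on which W-MSR tolerates $F$ malicious in-neighbors per agent.

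Section \ref{notation} fixes notation and recalls the facts we use. Section \ref{robustness} proves the main results. Section \ref{examples} gives examples and examines how sharp the bounds are. Section \ref{conclusion} lists the questions that remain open.

\section{Notation, Symmetric Digraphs, and $r$-Robustness}
\label{notation}

\subsection{Graph Theory Notation}

All digraphs $\D=(\V,\E)$ have $n\geq2$ nodes, no loops and no parallel edges. The in-neighbor set of node $i$ is $K_i=\{j:(j,i)\in\E\}$. An undirected graph is treated as a digraph with edges in both directions. We write $\Z_n$ for the integers modulo $n$.

\begin{define}
Let $G$ be a finite abelian group and let $S\subseteq G\setminus\{0\}$ be a set of \emph{offsets}. The \emph{Cayley digraph} $\Cay(G,S)$ has node set $G$ and edges $(i,i+a)$ for $i\in G$, $a\in S$. When $G=\Z_n$ it is the \emph{circulant digraph} $C_n(S)$. Its \emph{block degree} is
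\[
\beta=\min\{|S\setminus H| : H \text{ a proper subgroup of } G\}.
\]
\end{define}

We have $\beta\geq1$ exactly when the digraph is connected. The maximal subgroups of $\Z_n$ are the sets $p\Z_n$ with $p$ a prime divisor of $n$. Hence for a circulant digraph
\begin{equation}
\label{eq:beta}
\beta=\min_{p\mid n,\ p \text{ prime}}\ |\{a\in S: p\nmid a\}|.
\end{equation}

\begin{define}
A digraph is \emph{vertex-transitive} if some group $\Gamma$ of its automorphisms acts transitively on $\V$. A \emph{block} of $\Gamma$ is a nonempty set $P\subsetneq\V$ such that $\gamma P=P$ or $\gamma P\cap P=\emptyset$ for each $\gamma\in\Gamma$. The images of a block partition $\V$. By transitivity, every node has the same number of in-neighbors outside its own part. The \emph{block degree} $\beta_\Gamma$ is the minimum of this number over all blocks.
\end{define}

Single nodes are blocks, so $\beta_\Gamma$ is at most the in-degree $k$. If there are no other blocks, $\Gamma$ is called \emph{primitive} and $\beta_\Gamma=k$. For the translations of $\Cay(G,S)$, the blocks are the cosets of proper subgroups, so the two definitions agree.

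\subsection{Reachability, $r$-Robustness, and $(r,s)$-Robustness}

The next two definitions are from \cite{LeBlanc13}.

\begin{define}
A set $X\subseteq\V$ is \emph{$r$-reachable} if $|K_i\setminus X|\geq r$ for some $i\in X$. A digraph is \emph{$r$-robust} if, of any two disjoint nonempty sets of nodes, at least one is $r$-reachable.
\end{define}

\begin{define}
Let $X^r=\{i\in X:|K_i\setminus X|\geq r\}$. A digraph is \emph{$(r,s)$-robust} if any two disjoint nonempty sets $A,B$ satisfy $A^r=A$, or $B^r=B$, or $|A^r|+|B^r|\geq s$.
\end{define}

It is convenient to name the opposite of reachability.

\begin{define}
A set $X$ is \emph{$c$-closed} if $|K_i\setminus X|\leq c$ for all $i\in X$. The \emph{robustness} $\rho$ of $\D$ is the least integer $c$ for which two disjoint nonempty $c$-closed sets exist. We write $\rcut$ for the least $c$ for which two such sets partition $\V$.
\end{define}

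Thus $\D$ is $r$-robust exactly when $r\leq\rho$. In an undirected graph, a partition into two $c$-closed sets is known as a $c$-cut \cite{Gomes}. Clearly $\rho\leq\rcut\leq\lceil n/2\rceil$. The first inequality can be strict: if two nodes without in-neighbors both send to a third, then $\rho=0$ and $\rcut=1$.

\subsection{The W-MSR Algorithm}

In W-MSR with parameter $F$, a normal agent discards the $F$ largest received values that exceed its own, or all of them if there are fewer. It treats smaller values likewise. It then moves to a convex combination of its own value and those that remain, with weights bounded away from zero. A malicious agent may update arbitrarily, but sends the same value to all of its out-neighbors. The \emph{$F$-total} model allows $F$ malicious agents in all, and the \emph{$F$-local} model allows $F$ among the in-neighbors of each normal agent.

We use the following facts from \cite{LeBlanc13}. In both models, $(2F+1)$-robustness guarantees that the normal agents converge to a common value within the range of their initial values. In both models, $(F+1)$-robustness is necessary for this guarantee.

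\section{Robustness of Circulant and Vertex-Transitive Digraphs}
\label{robustness}

\subsection{Closed Sets}

\begin{lemma}
\label{lem:closed}
An automorphism maps $c$-closed sets to $c$-closed sets. Any union of $c$-closed sets is $c$-closed. An intersection of $t$ sets that are $c$-closed is $tc$-closed.
\end{lemma}

\begin{proof}
The first claim is immediate. An in-neighbor outside a union is outside each of its members. An in-neighbor outside an intersection is outside at least one of its members.
\end{proof}

An intersection of zero sets is understood to be $\V$. A block and its complement are both unions of images of the block. Therefore
\begin{equation}
\label{eq:upper}
\rho\leq\rcut\leq\beta_\Gamma
\end{equation}
for every transitive group $\Gamma$, and it remains to prove lower bounds.

Given a family $\C$ of sets, we say that an edge is \emph{split} by $\C$ if its two ends lie in two disjoint members of $\C$. The next lemma turns many split edges into a small closed set. Passing repeatedly to the smaller side of a cut is a familiar device, found for instance in work on matching cuts \cite{Graham} and on teaching dimension \cite{Doliwa}. We add weights centered at a moving node, which will remove the dependence on $n$.

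\begin{lemma}
\label{lem:halving}
Let $\C$ be a family of $c$-closed sets, and suppose that every node has at least $m\geq1$ incoming edges split by $\C$. Let $w:\V\times\V\to(0,\infty)$ and $\lambda\geq1$ satisfy
\[
w(j,z)\leq\lambda\, w(i,z)\quad\text{for all } (j,i)\in\E,\ z\in\V,
\]
and suppose that $\sum_z w(i,z)\leq Z$ for all $i$. Then for each integer $t\geq0$ with $(t-1)c<m$, there are an intersection $X$ of $t$ members of $\C$ and a node $i\in X$ such that
\[
\sum_{z\in X}w(i,z)\leq(\lambda/2)^t Z .
\]
\end{lemma}

\begin{proof}
For $t=0$ take $X=\V$. Suppose that $X$ and $i$ have been found for $t$, and that $tc<m$. By Lemma \ref{lem:closed}, at most $tc$ in-neighbors of $i$ lie outside $X$. Hence some split edge $(j,i)$ has $j\in X$. Choose disjoint $A,B\in\C$ with $i\in A$ and $j\in B$.

One of the disjoint sets $X\cap A$ and $X\cap B$ carries at most half of the weight $\sum_{z\in X}w(i,z)$. If it is $X\cap A$, continue with this set and the node $i$. Otherwise continue with $X\cap B$ and the node $j$. Replacing $i$ by $j$ multiplies each weight by at most $\lambda$. In both cases the new sum is at most $\lambda/2$ times the old one.
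\end{proof}

\subsection{$r$-Robustness of Circulant Digraphs}

Two sets that witness low robustness may be far apart, in which case they split no edge. In an abelian Cayley digraph we can translate one of them until it is adjacent to the other in a prescribed direction. The directions in which this fails form the period group of a difference set, the same kind of subgroup that appears in Kneser's addition theorem \cite{Kneser}.

\begin{lemma}
\label{lem:slide}
Let $A,B$ be disjoint nonempty $c$-closed sets in $\Cay(G,S)$. Put $E=\{a-b:a\in A,\ b\in B\}$ and $H=\{h\in G:E+h=E\}$. Then:
\begin{enumerate}
\item $H$ is a proper subgroup of $G$;
\item $A+H$ and $B+H$ are disjoint and $c$-closed;
\item for all $i\in G$ and $g\in G\setminus H$, there are disjoint translates of $A+H$ and $B+H$ that contain $i$ and $i-g$, respectively.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $E$ is nonempty and does not contain $0$, so the subgroup $H$ is not $G$. The sets $A+H$ and $B+H$ are unions of translates of $c$-closed sets, and so are $c$-closed. Their difference set is $E+H=E$, so they are disjoint.

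Let $g\notin H$. The sets $E-g$ and $E$ are different and have the same size. Hence there are $a\in A$ and $b\in B$ with $a-b-g\notin E$. Put
\begin{align*}
A'&=A+H+(i-a),\\
B'&=B+H+(i-g-b).
\end{align*}
Then $i\in A'$ and $i-g\in B'$. A common point of $A'$ and $B'$ would give $a'\in A+H$ and $b'\in B+H$ with $a'-b'=a-b-g$. This is impossible, since $a'-b'\in E$.
\end{proof}

We can now prove the first main result.

\begin{theorem}
\label{thm:abelian}
Every Cayley digraph $\Cay(G,S)$ of an abelian group of order $n$ satisfies
\[
\frac{\beta}{\log_2 n}\leq\rho\leq\beta .
\]
For a circulant digraph, $\beta$ is given by (\ref{eq:beta}). Moreover, for any disjoint nonempty $c$-closed sets $A,B$, there is a proper subgroup $H$ such that $A+H$ and $B+H$ are disjoint and
\begin{equation}
\label{eq:structure}
|S\setminus H|\leq c\log_2(n/|H|).
\end{equation}
\end{theorem}

\begin{proof}
Take $H$ from Lemma \ref{lem:slide}, and let $\C$ consist of all translates of $A+H$ and $B+H$. Every edge $(i-a,i)$ with $a\in S\setminus H$ is split by $\C$. Each node therefore has at least $m=|S\setminus H|$ incoming split edges.

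Let $t=\lfloor\log_2(n/|H|)\rfloor+1$, and suppose that $m>(t-1)c$. Apply Lemma \ref{lem:halving} with $w\equiv1$, $\lambda=1$ and $Z=n$. It gives a nonempty intersection $X$ of members of $\C$ with
\[
|X|\leq 2^{-t}n<|H|.
\]
But every member of $\C$ is a union of cosets of $H$, and hence so is $X$. This contradiction proves (\ref{eq:structure}).

Taking $c=\rho$ gives $\beta\leq|S\setminus H|\leq\rho\log_2 n$. The upper bound is (\ref{eq:upper}).
\end{proof}

By (\ref{eq:structure}), every witness to low robustness extends to a pair of unions of cosets, and few offsets lead from one coset to another. If $n$ is prime, or more generally if all offsets are coprime to $n$, then $\beta=|S|$.

A scalable design keeps its offsets fixed while agents are added. For such designs the loss in Theorem \ref{thm:abelian} can be bounded independently of $n$. We treat rings and tori together.

\begin{theorem}
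\label{thm:range}
Let $G=\Z_{n_1}\times\cdots\times\Z_{n_d}$, and suppose that every offset is represented by an integer vector in $[-L,L]^d$, where $L\geq1$. If $\Cay(G,S)$ is connected, then
\[
\rho\geq\frac{\beta}{4\log_2\left(4(7dL)^d/\beta\right)} .
\]
In particular, a connected circulant digraph with offsets in $[-L,L]$ has $\rho\geq\beta/(4\log_2(28L/\beta))$, for every $n$.
\end{theorem}

\begin{proof}
Let $c=\rho$. By Theorem \ref{thm:abelian}, $c\geq1$. Choose disjoint nonempty $c$-closed sets, and define $H$, $\C$ and $m=|S\setminus H|\geq\beta$ as in the previous proof.

For $x\in G$, let $\|x\|$ be the least $\ell_1$-norm of an integer vector that represents $x$. Put
\[
w(i,z)=2^{-\|i-z\|/(2dL)} .
\]
Every offset has norm at most $dL$. By the triangle inequality we may take $\lambda=\sqrt2$ in Lemma \ref{lem:halving}, and $w(i,j)\geq1/\sqrt2$ for each $j\in K_i$. Summing one coordinate at a time,
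\begin{align*}
\sum_z w(i,z)&\leq\Big(1+2\sum_{u\geq1}2^{-u/(2dL)}\Big)^d\\
&\leq\Big(1+\frac{4dL}{\ln 2}\Big)^d\leq(7dL)^d=:Z .
\end{align*}

Apply Lemma \ref{lem:halving} with $t=\lfloor m/(2c)\rfloor$ to obtain $X$ and $i\in X$. The set $X$ is $tc$-closed, so it contains at least $m-tc\geq m/2$ in-neighbors of $i$. Hence
\[
\frac{m}{2\sqrt2}\leq\sum_{z\in X}w(i,z)\leq2^{-t/2}Z ,
\]
which gives $t\leq2\log_2(2\sqrt2\,Z/m)$. It follows that
\[
m<2c(t+1)\leq4c\log_2(4Z/m).
\]
Since $m\geq\beta$, we obtain $\beta\leq4c\log_2(4Z/\beta)$.
\end{proof}

For fixed $d$, the robustness is therefore within a constant factor of $\beta$ whenever $\beta$ is at least a fixed fraction of $L^d$. The offsets need no further structure.

When the offsets come in runs, Lemma \ref{lem:slide} alone gives a better constant. The proof of the $\lceil k/2\rceil$ bound in \cite{UP17} considers pairs of sets that cover $\V$. The following corollary confirms that bound for all pairs and extends it.

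\begin{cor}
\label{cor:runs}
If $S\subseteq\{1,\ldots,n-1\}$ has $k$ elements and is a union of $q$ runs of consecutive integers, then $C_n(S)$ has $\rho\geq(k-q)/2$. If $S=\{1,\ldots,k\}$, then $\rho\geq\lceil k/2\rceil$.
\end{cor}

\begin{proof}
No proper subgroup of $\Z_n$ contains $1$. By Lemma \ref{lem:slide} there are disjoint $\rho$-closed sets $A'\ni0$ and $B'\ni-1$. Let $S'=\{a\in S:a-1\in S\cup\{0\}\}$. For $a\in S'$, the node $-a$ is an in-neighbor of $0$, and it is either $-1$ or an in-neighbor of $-1$. So at most $\rho$ of these nodes lie outside $A'$, and at most $\rho$ lie outside $B'$. Each of them lies outside one of the two sets, so $|S'|\leq2\rho$. Finally $|S'|\geq k-q$, and $|S'|=k$ when $S=\{1,\ldots,k\}$.
\end{proof}

\subsection{$r$-Robustness of Vertex-Transitive Digraphs}

In a general vertex-transitive digraph, an automorphism that moves one node a short distance may move others very far, and the proof of Lemma \ref{lem:slide} is not available. We look instead for a closed set that plays the role of an atom. Atoms are usually found by minimizing a submodular function. Here the cost of an intersection can be the sum of the costs of its members, so we balance this cost against size.

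\begin{theorem}
\label{thm:vt}
Let $\D$ have $n$ nodes and in-degree $k\geq1$, and let $\Gamma$ be any transitive group of automorphisms of $\D$. Put $\ell=\sqrt{\log_2(2n/k)}$. Then
\[
\frac{\beta_\Gamma}{\ell\,4^{\ell+1}}\leq\rho\leq\beta_\Gamma .
\]
In particular, if $\Gamma$ is primitive then $\rho\geq k/(\ell\,4^{\ell+1})$.
\end{theorem}

\begin{proof}
The upper bound is (\ref{eq:upper}). For the lower bound, let $c=\rho$ and let $A,B$ be disjoint nonempty $c$-closed sets. Let $\C$ consist of all images of $A$ and $B$ under $\Gamma$. Note that $\ell>1$, and put
\[
T=\ell\,2^\ell,\qquad N=2^\ell\, T=\ell\,4^\ell .
\]
Suppose for a contradiction that $\beta_\Gamma>4Nc$. Then also $k>4Nc$.

\emph{Step 1: an extremal set.} Call $(X,t)$ \emph{admissible} if $t$ is an integer with $0\leq t\leq2N$ and $X$ is a nonempty intersection of $t$ members of $\C$, with repetitions allowed. Such a set $X$ is $tc$-closed, and $tc<k/2$. It contains more than half of the in-neighbors of each of its nodes, so $|X|>k/2$.

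Fix an admissible pair $(X,t)$ that minimizes
\[
\Phi(X,t)=|X|\,(T+t)^\ell .
\]
Comparison with $(\V,0)$ gives $(k/2)(T+t)^\ell\leq nT^\ell$. Since $(2n/k)^{1/\ell}=2^\ell$, we obtain $T+t\leq N$. In particular, $t+1$ and $2t$ are both at most $2N$.

Call the images $\gamma X$, $\gamma\in\Gamma$, \emph{cells}. The family $\C$ is invariant under $\Gamma$, so $(Y,t)$ also minimizes $\Phi$ for every cell $Y$.

\emph{Step 2: a member of $\C$ that meets a cell contains almost all of it.} Suppose that $U\in\C$ meets the cell $Y$. Then $(Y\cap U,t+1)$ is admissible. Minimality and Bernoulli's inequality give
\[
\frac{|Y\cap U|}{|Y|}\geq\Big(1-\frac1{T+t+1}\Big)^\ell>1-\frac{\ell}{T}.
\]
Thus
\begin{equation}
\label{eq:cohesive}
|Y\setminus U|<2^{-\ell}|Y| .
\end{equation}
Since $2^{-\ell}<1/2$ and $A\cap B=\emptyset$, no cell meets both $A$ and $B$.

\emph{Step 3: cells that meet have a large overlap.} Suppose that cells $Y$ and $Y'$ meet. Then $(Y\cap Y',2t)$ is admissible, so
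\begin{equation}
\label{eq:overlap}
|Y\cap Y'|\geq\Big(\frac{T+t}{T+2t}\Big)^\ell|Y|\geq2^{-\ell}|Y| .
\end{equation}
If $Y$ meets $A$, then (\ref{eq:cohesive}) and (\ref{eq:overlap}) show that $Y\cap Y'$ is too large to be contained in $Y\setminus A$. Hence $Y'$ also meets $A$.

\emph{Step 4: a block.} Form the graph whose vertices are the cells, two cells being adjacent when they meet. For each connected component, take the union of its cells. The cells cover $\V$ by transitivity, so these unions partition $\V$, and $\Gamma$ permutes them.

Let $P$ be one of the unions that meets $A$. By Step 3, every cell of its component meets $A$. By Step 2, none of these cells meets $B$. Hence $P\neq\V$, and $P$ is a block. As a union of cells, $P$ is $tc$-closed by Lemma \ref{lem:closed}. This gives $\beta_\Gamma\leq tc\leq Nc$, a contradiction.
\end{proof}

The factor $\ell\,4^{\ell+1}$ is always $2^{O(\sqrt{\log n})}$, and it is bounded when $k$ is a fixed fraction of $n$. For example, a digraph with a primitive automorphism group and in-degree $k\geq n^\alpha$, with $\alpha>0$ fixed, has robustness $k^{1-o(1)}$.

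For pairs of sets that partition $\V$ we can say more. The second part below applies Huang's theorem to a cube mapped into the Cayley graph. Potechin and Tsang \cite{Potechin} earlier transferred that theorem to abelian Cayley graphs for a problem on induced subgraphs.

\begin{theorem}
\label{thm:cut}
For every transitive group $\Gamma$ of automorphisms of $\D$, we have $\rcut\geq\beta_\Gamma/\log_2 n$. If $\D=\Cay(G,S)$ with $G$ abelian and $S=-S$, then also $\rcut\geq\sqrt{\beta/2}$.
\end{theorem}

\begin{proof}
Let $c=\rcut$, and let $A$ and $\V\setminus A$ be nonempty and $c$-closed. Let $\C$ consist of their images under $\Gamma$. Call two nodes equivalent if they lie in the same members of $\C$. There are at least two classes and $\Gamma$ permutes them, so they are blocks. Every edge between different classes is split by $\C$. Each node thus has at least $\beta_\Gamma$ incoming split edges. If $\beta_\Gamma>c\lfloor\log_2 n\rfloor$, then Lemma \ref{lem:halving} with $w\equiv1$ and $t=\lfloor\log_2 n\rfloor+1$ gives a nonempty set of size less than $1$. This proves the first claim.

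For the second, we may assume $\beta\geq1$. Let $f$ be the indicator function of $A$. It is not constant, so its Fourier coefficient at some nontrivial character $\chi$ is nonzero. At least $\beta$ offsets lie outside the kernel of $\chi$. Choose one of them from each pair $\{a,-a\}$, obtaining $a_1,\ldots,a_q$ with $q\geq\beta/2$.

The operator $\Delta_af(x)=f(x+a)-f(x)$ multiplies the coefficient at $\chi$ by $\chi(a)-1$. Hence $\Delta_{a_1}\cdots\Delta_{a_q}f(x)\neq0$ for some $x$. This number is the coefficient of $y_1\cdots y_q$ in the multilinear polynomial of the Boolean function
\[
h(y)=f(x+y_1a_1+\cdots+y_qa_q),\qquad y\in\{0,1\}^q .
\]
Huang \cite{Huang} proved that a Boolean function of degree $q$ has an input at which at least $\sqrt q$ single-coordinate changes alter its value. These changes lead to distinct neighbors in $\D$, because $a_i\neq\pm a_j$ for $i\neq j$. So $c\geq\sqrt q$.
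\end{proof}

\subsection{$(r,s)$-Robustness of Circulant and Vertex-Transitive Digraphs}

It is shown in \cite{LeBlancThesis} that an $(r+s-1)$-robust digraph is $(r,s)$-robust, provided that $s\geq1$ and $1\leq r+s-1\leq\lceil n/2\rceil$. Our estimates therefore carry over to $(r,s)$-robustness and to the W-MSR algorithm.

\begin{cor}
\label{cor:rs}
Let $\D$ satisfy the hypotheses of Theorem \ref{thm:abelian}, \ref{thm:range} or \ref{thm:vt}. Let $b$ be the block degree in that theorem and $\rho_0$ its lower bound on $\rho$. For integers $r,s\geq1$ and $F\geq0$:
\begin{enumerate}
\item $\D$ is $(r,s)$-robust if $r+s-1\leq\lceil\rho_0\rceil$, and it is not $(r,s)$-robust if $r>b$;
\item in the $F$-total and $F$-local malicious models, W-MSR with parameter $F$ guarantees consensus if $2F<\rho_0$, and does not if $F\geq b$.
\end{enumerate}
\end{cor}

\begin{proof}
We have $\lceil\rho_0\rceil\leq\rho\leq\lceil n/2\rceil$, so the cited result gives the first assertion. If $r>b$, then two disjoint nonempty $b$-closed sets $A,B$ have $A^r=B^r=\emptyset$, which gives the second. If $2F<\rho_0$, then $\D$ is $(2F+1)$-robust. If $F\geq b$, then it is not $(F+1)$-robust.
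\end{proof}

\section{Examples and Discussion}
\label{examples}

We first illustrate how the bounds are used. If $n<2^{20}$ is prime, then any $200$ offsets give $\rho>10$ by Theorem \ref{thm:abelian}. The network tolerates five malicious in-neighbors per agent, however the offsets were chosen. They can therefore be selected to meet other requirements, such as a small diameter.

Next, let $n>4q$ and take the offsets $\pm1$ together with the even offsets $\pm2,\pm4,\ldots,\pm2q$. The degree is $k=2q+2$, and the edge connectivity equals $k$ for every $n$ \cite{Mader}. For even $n$, (\ref{eq:beta}) gives $\rho\leq2$. For prime $n$, Theorem \ref{thm:range} gives $\rho\geq k/20$. The block degree detects a difference between these networks that edge connectivity does not.

We now turn to sharpness. A logarithmic factor cannot be avoided in Theorem \ref{thm:vt}. Consider $\Cay(\Z_3^q,\{\pm e_1,\ldots,\pm e_q\})$, where the $e_i$ are the unit vectors. Let $\Gamma$ be generated by translations, permutations of coordinates and sign changes of single coordinates. A block containing $0$ is a subgroup invariant under the last two operations. If it contained a vector $x$ with $x_i\neq0$, it would contain $2x_ie_i$, and hence every vector. So $\Gamma$ is primitive and $\beta_\Gamma=2q$. On the other hand, $\{x:x_1=0\}$ and its complement are $2$-closed. Thus
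\[
\rho\leq\rcut\leq2=\beta_\Gamma/\log_3 n ,
\]
and the first bound of Theorem \ref{thm:cut} is sharp up to the constant $\log_2 3$.

Inequality (\ref{eq:structure}) is also sharp up to a constant. For $q\geq2$, take $G=\Z_q\times\Z_2^q$ with the $q+1$ offsets $(1,0)$ and $(0,e_j)$, $j\in\Z_q$. The set $A=\{(j,x):x_j=0\}$ and its complement are $2$-closed. No nonzero translation preserves $A$, so $H=\{0\}$. The two sides of (\ref{eq:structure}) are $q+1$ and $2(q+\log_2q)$.

Neither example shows that the logarithm in the bound $\rho\geq\beta/\log_2 n$ is needed. In view of \cite{UP17}, one might guess that every circulant digraph of prime order and degree $k$ is $\lceil k/2\rceil$-robust. This is false. The construction adapts the classical covering of $m$-dimensional space by $m+1$ shifted families of separated cubes.

\begin{prop}
\label{prop:quarter}
For every $m\geq2$ there are infinitely many primes $n$ with an undirected circulant graph of order $n$ and degree $k=2m$ such that $\rho\leq\lceil(m+1)/2\rceil\leq k/4+1$.
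\end{prop}

\begin{proof}
Let $M=3(m+1)$ and $M_1=\cdots=M_{m-1}=M$. By Dirichlet's theorem there are infinitely many $M_m\geq M$ for which $n=M^{m-1}M_m-1$ is prime. Take the offsets $\pm a_i$, where $a_i=M^{i-1}$ for $1\leq i\leq m$. With indices read cyclically, $M_ia_i=a_{i+1}$ in $\Z_n$. Every node can be written as $\sum_i x_ia_i$ with digits $0\leq x_i<M_i$. The digits are unique, except that for node $0$ they may be all zero or all maximal.

Let $Q$ be the set of nodes with $1\leq x_i\leq M_i-2$ for all $i$. A node outside $Q$ that has a neighbor in $Q$ has exactly one digit outside this range, and that digit determines the neighbor. So $\Z_n\setminus Q$ is $1$-closed. Put $u=3(a_1+\cdots+a_m)$ and
\[
U_j=\{x:x+ju\notin Q\},\qquad 0\leq j\leq m .
\]
These sets are nonempty and $1$-closed.

We claim that they have no common node. Let $x$ have digits $x_i$. For each $i$, at most one $j\in\{0,\ldots,m\}$ makes $x_i+3j$ congruent to $-2$, $-1$ or $0$ modulo $M_i$. Some $j$ therefore avoids this for all $i$. For this $j$ we have $x_i+3j=y_i+\epsilon_iM_i$ with $1\leq y_i\leq M_i-3$ and $\epsilon_i\in\{0,1\}$. Hence
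\[
x+ju=\sum_i(y_i+\epsilon_{i-1})\,a_i\in Q ,
\]
and $x\notin U_j$.

Take a minimal subfamily of the $U_j$ with empty intersection. It has at least two members. Divide it into two nonempty parts, each with at most $\lceil(m+1)/2\rceil$ members. The intersections of the two parts are disjoint, and they are nonempty by minimality. By Lemma \ref{lem:closed}, both are $\lceil(m+1)/2\rceil$-closed.
\end{proof}

\section{Conclusion and Future Work}
\label{conclusion}

We have shown that the block degree determines the robustness of every circulant or abelian Cayley digraph within a factor $\log_2 n$, and that of every vertex-transitive digraph within a factor $2^{O(\sqrt{\log n})}$. For connected rings and tori with links of bounded range, the factor does not grow with the number of agents.

Two questions remain open. The first is whether $\rho\geq\varepsilon\beta$ holds for all abelian Cayley digraphs with an absolute constant $\varepsilon>0$. Proposition \ref{prop:quarter} shows that $\varepsilon$ cannot exceed $1/4$. We have not proved any lower bound on $\rho$ that tends to infinity with $\beta$ alone; Theorem \ref{thm:cut} gives one only for partitions of undirected graphs. The second question is whether the factor in Theorem \ref{thm:vt} can be reduced to $O(\log n)$, as it can for partitions.

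\begin{thebibliography}{99}

\bibitem{Pease} M. Pease, R. Shostak, and L. Lamport, ``Reaching agreement in the presence of faults,'' \emph{J. ACM}, vol. 27, 1980.

\bibitem{Kieckhafer} R. M. Kieckhafer and M. H. Azadmanesh, ``Reaching approximate agreement with mixed-mode faults,'' \emph{IEEE Trans. Parallel Distrib. Syst.}, vol. 5, 1994.

\bibitem{LeBlanc13} H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, ``Resilient asymptotic consensus in robust networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 31, 2013.

\bibitem{Zhang15} H. Zhang, E. Fata, and S. Sundaram, ``A notion of robustness in complex networks,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 2, 2015.

\bibitem{UPmilp} J. Usevitch and D. Panagou, ``Determining $r$-robustness of digraphs using mixed integer linear programming,'' arXiv:1810.01784.

\bibitem{Shahrivar} E. M. Shahrivar, M. Pirani, and S. Sundaram, ``Spectral and structural properties of random interdependent networks,'' \emph{Automatica}, vol. 83, 2017.

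\bibitem{Guerrero} L. Guerrero-Bonilla, A. Prorok, and V. Kumar, ``Formations for resilient robot teams,'' \emph{IEEE Robot. Autom. Lett.}, vol. 2, 2017.

\bibitem{UP17} J. Usevitch and D. Panagou, ``$r$-Robustness and $(r,s)$-robustness of circulant graphs,'' arXiv:1710.01990.

\bibitem{UPlf} J. Usevitch and D. Panagou, ``Resilient leader-follower consensus to arbitrary reference values in time-varying graphs,'' arXiv:1906.09096.

\bibitem{Mader} W. Mader, ``Minimale $n$-fach kantenzusammenh\"angende Graphen,'' \emph{Math. Ann.}, vol. 191, 1971.

\bibitem{Watkins} M. E. Watkins, ``Connectivity of transitive graphs,'' \emph{J. Combin. Theory}, vol. 8, 1970.

\bibitem{Hamidoune} Y. O. Hamidoune, ``On the connectivity of Cayley digraphs,'' \emph{European J. Combin.}, vol. 5, 1984.

\bibitem{Boesch} F. Boesch and R. Tindell, ``Circulants and their connectivities,'' \emph{J. Graph Theory}, vol. 8, 1984.

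\bibitem{CHM} D. Christofides, J. Hladk\'y, and A. M\'ath\'e, ``Hamilton cycles in dense vertex-transitive graphs,'' \emph{J. Combin. Theory Ser. B}, vol. 109, 2014.

\bibitem{Gomes} G. C. M. Gomes and I. Sau, ``Finding cuts of bounded degree: complexity, FPT and exact algorithms, and kernelization,'' \emph{Algorithmica}, vol. 83, 2021.

\bibitem{Graham} R. L. Graham, ``On primitive graphs and optimal vertex assignments,'' \emph{Ann. New York Acad. Sci.}, vol. 175, 1970.

\bibitem{Doliwa} T. Doliwa, G. Fan, H. U. Simon, and S. Zilles, ``Recursive teaching dimension, VC-dimension and sample compression,'' \emph{J. Mach. Learn. Res.}, vol. 15, 2014.

\bibitem{Kneser} M. Kneser, ``Absch\"atzung der asymptotischen Dichte von Summenmengen,'' \emph{Math. Z.}, vol. 58, 1953.

\bibitem{Potechin} A. Potechin and H. Y. Tsang, ``A conjecture on induced subgraphs of Cayley graphs,'' arXiv:2003.13166.

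\bibitem{Huang} H. Huang, ``Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture,'' \emph{Ann. of Math.}, vol. 190, 2019.

\bibitem{LeBlancThesis} H. J. LeBlanc, ``Resilient cooperative control of networked multi-agent systems,'' Ph.D. dissertation, Vanderbilt University, 2012.

\end{thebibliography}

\end{document}
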